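# CENSORED DATA AND MEASUREMENT ERROR: ORACLE INEQUALITIES AND ESTIMATION BEYOND THE END OF FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable $X$ with density $f$ is measured with an independent additive error of known law, and the measurement is then independently right censored. Comte, Samson and Stirnemann bounded the $\mathbb L^2$-risk of a data-driven estimator of $f$ when the noisy variable has a compact support covered by follow-up. We prove an oracle inequality which contains theirs, has constant one in front of the bias, and needs no support condition. It holds for every error with a nonvanishing characteristic function, given a lower bound on the probability of being followed up to some time.

For Gaussian errors of variance $\sigma^2$, this inequality shows that $f$ can be estimated after follow-up has ended. On a smooth window located $\theta\sigma\sqrt{\log n}$ after that time, we obtain the exact asymptotic minimax risk over Sobolev balls when $\theta<2/\pi$, and one estimator attains it for all these balls. No estimator is uniformly consistent when $\theta>2/\pi$. The lower bounds hold for real-valued $X$, and for nonnegative $X$ when the distance from the window to the origin is large compared with $\sqrt{\log n}$. We also sharpen the same authors' bound for the survival function when the error is added after censoring.

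**Keywords.** Censored data; Measurement error; Deconvolution; Oracle inequality; Exact minimax risk; Insufficient follow-up.

## 1. Introduction

Clinical studies stop at some date, and the events that occur later are recorded as censored. Without measurement error, the data say nothing about the shape of the lifetime density after that date. With measurement error this may change, since a late event can be recorded as an early one. We ask how much information such records carry.

Let $X$ be the variable of interest, $C$ the censoring variable and $\varepsilon$ the error. They are independent, and the law of $\varepsilon$ is known. Comte, Samson and Stirnemann, cited below as [CSS], introduced two models with $n$ independent observations. In the first one, the error is added after censoring:
$$Y_j=(X_j\wedge C_j)+\varepsilon_j,\qquad \delta_j=\mathbf 1_{X_j\le C_j}.\tag{1}$$
In the second one, it is added before:
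$$W_j=Z_j\wedge C_j,\qquad \Delta_j=\mathbf 1_{Z_j\le C_j},\qquad Z_j=X_j+\varepsilon_j.\tag{2}$$

They state one oracle inequality for each model. Their Theorem 1 concerns the survival function of $X\wedge C$. Its bound contains a term of order $1/m$, where $m$ is the cut-off, whatever the smoothness of the target. Their Theorem 2 concerns the density of $X$ in Model (2). It is proved under their assumption (A2), which requires $Z\in[0,\tau]$, $\mathbb P(C\ge\tau)>0$ and $\mathbb P(Z\ge\tau)>0$. This rules out Laplace and Gaussian errors, and any study in which follow-up ends too early.

We improve both theorems. For Model (1), a change of selection rule is enough. Our main results concern Model (2), where we remove (A2) and then determine the exact cost of a limited follow-up under Gaussian errors.

For uncensored data, the logarithmic rates of Gaussian deconvolution are due to Carroll and Hall [1988] and Fan [1991], and exact constants to Efromovich [1997]. Penalized cut-off selection was studied by Comte et al. [2006]. Dattner et al. [2011] estimate the distribution function at a point, and Mabon [2017] estimates the survival function when the error is nonnegative. Later work on Model (1) includes Comte et al. [2017] and Xiong et al. [2026]. For Model (2), the closest work we know after [CSS] is that of Zhu [2020] and Khakurel [2022], who prove asymptotic normality and mean squared error bounds for deconvolution kernels with inverse censoring weights. Such weights reach only the part of the law of $Z$ that lies within follow-up. We know of no earlier minimax result for this model beyond that range.

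Several of our tools are borrowed. Measuring the difficulty of a problem by a modulus of continuity follows Donoho and Liu [1991]. The martingale treatment of the Kaplan–Meier estimator is that of Gill [1980]. Potential theory is a standard tool for extrapolating analytic functions from noisy values, see Demanet and Townsend [2019] and Batenkov et al. [2019]. Our lower bound uses the spectral factorization of Wiener [1949].

Section 2 treats Model (1). Section 3 gives the oracle inequality for Model (2), and Section 4 the exact risk under Gaussian errors. All proofs are in Section 5.

**Notations.** We write $g^*(u)=\int e^{iux}g(x)dx$, and use the same notation for measures. The characteristic function of a variable $U$ is $f_U^*$ and its law is $P_U$. The norm of $\mathbb L^2(\mathbb R)$ is $\|\cdot\|$, convolution is $\star$, and $|g|_s^2=(2\pi)^{-1}\int|u|^{2s}|g^*(u)|^2du$. As in [CSS], $f_\varepsilon^*$ does not vanish, and
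$$J(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{du}{|f_\varepsilon^*(u)|^2},\qquad J_2(m)=\frac1\pi\int_1^{\pi m}\frac{du}{u^2|f_\varepsilon^*(u)|^2}.$$
Throughout, $n\ge3$.

## 2. Model (1)

### 2.1. Setting

Let $T=X\wedge C$, and let $S_T$ be its survival function, extended by $0$ on the negative axis.

**Assumption (H1).** $T\ge0$, $\mathbb ET<\infty$ and $\mathbb E|\varepsilon|<\infty$.

We keep the estimators $\hat S_m$ of Dattner et al. [2011] that are used in [CSS]. With $\hat f_Y^*$ the empirical characteristic function, they are given by
$$\hat S_m^*(u)=\frac1{iu}\Big(\mathbf 1_{|u|\le\pi m}\frac{\hat f_Y^*(u)}{f_\varepsilon^*(u)}-1\Big).$$

### 2.2. Cut-off selection

Let $\mathcal M_n=\{1\le m\le n:J_2(m)\le n\}$, assumed nonempty, and
$$\hat m=\arg\min_{m\in\mathcal M_n}\Big\{-\frac1\pi\int_1^{\pi m}\frac{|\hat f_Y^*(u)|^2}{u^2|f_\varepsilon^*(u)|^2}du+96\log n\,\frac{J_2(m)}n\Big\}.$$

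**Theorem 1.** *Under (H1), with $c=3+\mathbb E|Y_1|/\min_{|u|\le1}|f_\varepsilon^*(u)|^2$,*
$$\mathbb E\|\hat S_{\hat m}-S_T\|^2\le\min_{m\in\mathcal M_n}\Big\{\frac1\pi\int_{\pi m}^\infty\frac{|f_T^*(u)|^2}{u^2}du+192\log n\,\frac{J_2(m)}n\Big\}+\frac cn.$$

The first term never exceeds $1/(\pi^2m)$, while the bound of [CSS, Theorem 1] contains $2/(\pi^2m)$. Their result therefore follows, up to numerical constants. Our bound also decreases with the smoothness of $T$. For Laplace errors and a density of bounded variation, it is $O((\log n/n)^{1/2})$. Theirs is of order $(\log n/n)^{1/4}$ for every law of $T$.

## 3. Model (2)

### 3.1. Setting

Here $X$ may take any real value. Its law $\mu$ has a density $f$. We estimate $g=\chi f$, where $\chi:\mathbb R\to[0,1]$ is a known continuous window. The choice $\chi\equiv1$ gives the problem of [CSS].

**Assumption (H2).** $g\in\mathbb L^2(\mathbb R)$, and we know $\tau\in\mathbb R$ and $a\in(0,1]$ such that $\mathbb P(C\ge\tau)\ge a$.

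For a probability measure $\mu'$, let $g_m(\mu')$ be the function with Fourier transform $\mathbf 1_{|u|\le\pi m}\int\chi(x)e^{iux}\mu'(dx)$. Then $g_m:=g_m(\mu)$ is the orthogonal projection of $g$ on the functions with spectrum in $[-\pi m,\pi m]$.

### 3.2. Construction of the estimator

We first look for the laws of $X$ that agree with the data up to time $\tau$. Let $\Pi_m$ be the probability measure on $[-\pi m,\pi m]$ with density $1/(2\pi J(m)|f_\varepsilon^*|^2)$. For a finite signed measure $G$, let $\|G\|_\tau$ be the larger of
$$\sup_{t\le\tau}|G((-\infty,t])|\qquad\text{and}\qquad\max_{1\le m\le n}\Big(\int\Big|\int_{z\le\tau}e^{iuz}G(dz)\Big|^2\Pi_m(du)\Big)^{1/2}.$$
This is a seminorm. Let $\hat P_Z$ be the Kaplan–Meier estimator of $P_Z$, seen as a sub-probability measure. For a numerical constant $\kappa$, set
$$\eta^2=\frac{\kappa\log n}{na}.$$

Enumerate the finitely supported laws with rational atoms and weights. Let $\mathcal C$ be the set of those laws $\mu'$ for which
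$$\|\mu'\star P_\varepsilon-\hat P_Z\|_\tau<\eta,$$
and let $\tilde\mu$ be its first element. The cut-off is chosen by
$$\tilde m=\arg\min_{1\le m\le n}\big\{-\|g_m(\tilde\mu)\|^2+8\hat R(m)\big\},\qquad \hat R(m)=\sup_{\mu'\in\mathcal C}\|g_m(\mu')-g_m(\tilde\mu)\|^2.$$
The estimator is $\tilde g=g_{\tilde m}(\tilde\mu)$, or $\tilde g=0$ if $\mathcal C$ is empty. It is measurable because only countably many laws are involved.

### 3.3. Upper bound of the $\mathbb L^2$ risk

The role of the variance is played by the modulus
$$\Omega(m)=\sup\big\{\|g_m(\mu')-g_m\|^2:\ \|(\mu'-\mu)\star P_\varepsilon\|_\tau\le2\eta\big\},$$
where $\mu'$ ranges over all probability measures on $\mathbb R$.

**Theorem 2.** *There is a numerical constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and under (H2),*
$$\mathbb E\|\tilde g-g\|^2\le\min_{1\le m\le n}\big\{\|g-g_m\|^2+64\,\Omega(m)\big\}+\frac{2(1+\|g\|^2)}n.\tag{3}$$
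*If $\chi\equiv1$, then*
$$\Omega(m)\le J(m)\Big(\frac{32\kappa\log n}{na}+8\,\mathbb P(Z>\tau)^2\Big).\tag{4}$$

When $Z\le\tau$, the last term of (4) vanishes and we recover the conclusion of [CSS, Theorem 2]. The bias now has constant one. Their penalty contains the factor $1/(a^4b^2)$, with $b=\mathbb P(Z\ge\tau)$, and this factor becomes $1/a$.

Removing $b$ matters. If $X$ has a density and $Z\le\tau$, then $b=0$, so (A2) cannot hold as it is written. Inequality (3) needs neither of these two conditions on $Z$. We now show that it remains informative when $\mathbb P(Z>\tau)$ is large.

## 4. Gaussian errors and limited follow-up

### 4.1. Setting

From now on, $\tau=\tau_n$, $a=a_n$ and the law of $C$ may depend on $n$. The constant $\kappa\ge\kappa_0$ is fixed.

**Assumption (H3).** The error is $\mathcal N(0,\sigma^2)$, with $\sigma$ fixed. The window is $\chi=\chi_0(\cdot-\xi_n)$, where $\chi_0$ is a fixed nonzero $C^\infty$ function with compact support. Moreover $\mathbb P(C\ge\tau_n)\ge a_n$, $\log(1/a_n)=o(\log n)$, and
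$$\frac{\xi_n-\tau_n}{\sigma\sqrt{\log n}}\longrightarrow\theta\in[-\infty,\infty).$$

The results are expressed through the function
$$d(y)=\frac2\pi\big(1-y\operatorname{artanh}y\big),\qquad|y|<1.$$
It is even, and it decreases from $2/\pi$ to $-\infty$ on $[0,1)$. For $\theta<2/\pi$, let $y_\theta\in(0,1)$ solve $d(y_\theta)=\theta$, with the convention $y_{-\infty}=1$.

**Proposition 1.** *Assume (H3) with $\theta<2/\pi$, and let $0<y<y_\theta$ and $N\ge1$. Then $\Omega(m)=O((\log n)^{-N})$, uniformly over all densities $f$ and all $m$ such that $\pi m\le y\sqrt{\log n}/\sigma$.*

Together with (3), this says that $\tilde g$ recovers all frequencies of $\chi f$ below $y\sqrt{\log n}/\sigma$, even if the whole window lies after the end of follow-up.

### 4.2. Exact minimax risk

The next assumption says that follow-up does end near $\tau_n$. It is used only for the lower bounds.

**Assumption (H4).** If $\theta$ is finite, then $C\le\tau_n+r_n$ almost surely, for a deterministic sequence $r_n=o(\sqrt{\log n})$.

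For $s,L>0$, let $\mathcal F_n$ be the set of densities on $\mathbb R$ such that $|\chi f|_s^2\le L$. Define
$$\mathcal R_n=\inf_{\hat g}\sup_{f\in\mathcal F_n}\mathbb E\|\hat g-\chi f\|^2.$$
The infimum is over all estimators, including those that use the law of $C$.

**Theorem 3.** *Assume (H3) and (H4).*

*(i) If $\theta<2/\pi$, then*
$$\mathcal R_n=(1+o(1))\,L\Big(\frac{\sigma^2}{y_\theta^2\log n}\Big)^s.$$
*The estimator $\tilde g$, which does not depend on $s$ or $L$, attains this risk.*

*(ii) If $\theta>2/\pi$, then $\liminf_n\mathcal R_n>0$.*

*(iii) If $\xi_n/\sqrt{\log n}\to\infty$, both statements remain true when $\mathcal F_n$ is restricted to the densities supported on $[0,\infty)$.*

Consider first a fixed window and a real-valued $X$. Without censoring, or with exponential censoring, we can take $\tau_n=(\log n)^{3/4}$. Then $\theta=-\infty$ and the risk is equivalent to $L(\sigma^2/\log n)^s$.

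If instead $C$ has a fixed law with a finite right endpoint, we can take for $\tau$ any fixed earlier time. Then $\theta=0$, and $1/y_0=1.1996\ldots$ is the positive root of $\coth k=k$. Thus **a bounded follow-up multiplies the minimax risk by exactly $(1.1996\ldots)^{2s}$ in the limit.** This factor depends neither on the censoring law nor on the position of the fixed window, before or after the end of follow-up.

As the window moves to the right, the usable frequency band shrinks. It closes at the distance $(2/\pi)\sigma\sqrt{\log n}$. Statement (iii) covers lifetimes that are long compared with $\sigma\sqrt{\log n}$. For the orders of magnitude in the pregnancy data of [CSS], this compares about 40 weeks with about 0.9 week.

Some questions are left open. For nonnegative $X$ and a window near the origin, our upper bounds hold but we do not claim that they are optimal. We do not treat $\theta=2/\pi$. Finally, $\kappa_0$ is not calibrated, and we do not study the computation of $\hat R$.

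## 5. Proofs

We use two concentration inequalities. First, let $\bar V$ be the mean of $n$ i.i.d. vectors of a Hilbert space, with squared norms at most $J$. The bounded differences inequality [McDiarmid, 1989] gives
$$\mathbb P\big(\|\bar V-\mathbb E\bar V\|>(1+\sqrt{2x})\sqrt{J/n}\big)\le e^{-x}.\tag{5}$$
Second, let $M$ be a martingale starting at $0$, with jumps bounded by $b$ and predictable variation bounded by $v$. Then [van de Geer, 1995, Lemma 2.1]
$$\mathbb P(\sup|M|\ge t)\le2\exp\Big(-\frac{t^2}{2(v+bt)}\Big).\tag{6}$$

The following deterministic lemma, a variant of the usual penalization argument, serves for both models.

**Lemma 1.** *Let $(Q_m)$ be a finite increasing family of orthogonal projections of a Hilbert space. Let $R$ be nondecreasing, and suppose that $\|Q_m(\tilde v-v)\|^2\le R(m)$ for all $m$. If $k$ minimizes $-\|Q_m\tilde v\|^2+8R(m)$, then, for all $m$,*
$$\|Q_k\tilde v-v\|^2\le\|v-Q_mv\|^2+16R(m).$$

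*Proof.* If $k\le m$, minimality gives $\|(Q_m-Q_k)\tilde v\|^2\le8R(m)$. Hence $\|(Q_m-Q_k)v\|^2\le(\sqrt8+1)^2R(m)\le15R(m)$, and Pythagoras' theorem concludes.

If $k>m$ and $R(k)\le2R(m)$, the claim is immediate.

Otherwise, put $Q=Q_k-Q_m$. Minimality gives $\|Q\tilde v\|^2\ge8(R(k)-R(m))\ge4R(k)$. Therefore $\|Qv\|\ge\sqrt{R(k)}\ge\|Q(\tilde v-v)\|$, and
$$\|Q_k\tilde v-v\|^2=\|Q_m\tilde v-v\|^2-\|Qv\|^2+\|Q(\tilde v-v)\|^2\le\|v-Q_mv\|^2+R(m).\qquad\square$$

### 5.1. Proof of Theorem 1

Since $S_T^*=(f_T^*-1)/(iu)$, we have
$$(\hat S_m-S_T)^*(u)=\frac1{iu}\Big(\mathbf 1_{|u|\le\pi m}\frac{\hat f_Y^*(u)}{f_\varepsilon^*(u)}-f_T^*(u)\Big).$$
The frequencies $|u|\le1$ are used by every $m$. Their contribution to the risk is at most $(c-3)/n$, because $\mathbb E|\hat f_Y^*-f_Y^*|^2=(1-|f_Y^*|^2)/n$ and
$$\frac1{2\pi}\int\frac{1-|f_Y^*(u)|^2}{u^2}du=\frac12\mathbb E|Y_1-Y_2|\le\mathbb E|Y_1|.$$

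For the other frequencies, work in $\mathbb L^2(\{|u|>1\},du/2\pi)$. Let $Q_m$ be the restriction to $|u|\le\pi m$, let $v=f_T^*/u$, and let $Q_m\tilde v=\mathbf 1_{|u|\le\pi m}\hat f_Y^*/(uf_\varepsilon^*)$. The latter is a mean of i.i.d. vectors with squared norm $J_2(m)$ and expectation $Q_mv$.

Apply (5) with $x=3\log n$, and note that $(1+\sqrt{6\log n})^2\le12\log n$. The hypothesis of Lemma 1 then holds with $R(m)=12\log n\,J_2(m)/n$, outside an event of probability at most $n^{-2}$. On that event, the loss on $|u|>1$ is at most $2n+1$. The result follows. $\square$

### 5.2. A deviation bound for Kaplan–Meier integrals

**Lemma 2.** *Let $\kappa\ge\kappa_0$. If $\psi$ is real and measurable, $|\psi|\le1$, and $\psi=0$ on $(\tau,\infty)$, then*
$$\mathbb P\Big(\Big|\int\psi\,d(\hat P_Z-P_Z)\Big|>\eta/4\Big)\le n^{-5}.$$

*Proof.* Put $\beta=\eta^2/400$, so that $na\beta=\kappa\log n/400$. We may assume $\beta<1/2$, since otherwise $\eta/4>2$.

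Let $S$ be the survival function of $Z$, which is continuous, and let $\hat S$ be its Kaplan–Meier estimator. Set $\Lambda=-\log S$ and $K(s)=\sum_j\mathbf 1_{W_j\ge s}$. The process
$$M(t)=\sum_j\Delta_j\mathbf 1_{W_j\le t}-\int_{-\infty}^tK\,d\Lambda$$
is a martingale with unit jumps and $d\langle M\rangle=K\,d\Lambda$.

For each $k\ge0$ such that $2^k\beta<1$, let $s_k=\sup\{t:S(t)\ge2^k\beta\}$. Put $\tau_1=\tau\wedge s_0$. The number of indices $j$ with $Z_j\ge s_k$ and $C_j\ge\tau$ is binomial, with mean at least $na2^k\beta$. There are at most $n$ values of $k$. By Chernoff's bound and monotonicity, outside an event of probability at most $ne^{-na\beta/8}$,
$$K(s)\ge naS(s)/4\quad\text{for all }s\le\tau_1.\tag{7}$$

Let $U=\hat S/S$, and define the stopping time
$$\rho=\tau_1\wedge\inf\{s:K(s+)<naS(s)/4\ \text{ or }\ U(s)\ge2\}.$$
For $s\le\rho$ we have $K(s)\ge naS(s)/4$ and $U(s-)\le2$. Up to $\rho$, Duhamel's equation reads $dU=-U(s-)\,dM/K$. Hence the stopped martingale $U-1$ has jumps at most $8/(na\beta)$. Its predictable variation is at most
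$$\frac{16}{na}\int_{-\infty}^{\tau_1}\frac{dP_Z}{S^2}\le\frac{16}{na\beta}.$$
By (6), $U$ stays below $2$ up to $\rho$, outside an event of probability at most $2e^{-na\beta/48}$. If (7) also holds, then $\rho=\tau_1$ and $U(\tau_1)<2$.

Now put $\Psi(t)=\int_{z>t}\psi\,dP_Z$. Integration by parts gives, for $t\le\rho$,
$$\int_{z\le t}\psi\,d\hat P_Z+U(t)\Psi(t)-\int\psi\,dP_Z=\int_{-\infty}^t\Big(\psi-\frac\Psi S\Big)\frac{\hat S(s-)}{K(s)}\,dM(s).$$
Here $|\psi-\Psi/S|\le2$ and $\hat S(s-)/K(s)\le8/(na)$. The right side, stopped at $\rho$, thus has jumps at most $16/(na)$ and predictable variation at most $64/(na)$. By (6), it stays below $\sqrt\beta$ in modulus, outside an event of probability at most $2e^{-na\beta/160}$.

It remains to bound $\int_{z>\tau_1}\psi\,d\hat P_Z$ and $U(\tau_1)\Psi(\tau_1)$. Both vanish if $\tau_1=\tau$. Otherwise $S(\tau_1)=\beta$, and each is at most $2\beta$ in modulus.

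The total deviation is therefore at most $\sqrt\beta+4\beta\le\eta/4$. The three exceptional probabilities add up to at most $n^{-5}$ if $\kappa_0$ is large enough. $\square$

### 5.3. Proof of Theorem 2

We first show that the event $E=\{\|\hat P_Z-P_Z\|_\tau<\eta\}$ has probability at least $1-n^{-2}$. Note that $\eta^2\ge16/n$.

Cut $(-\infty,\tau]$ into at most $n$ intervals of $P_Z$-mass at most $1/n$, and apply Lemma 2 to the corresponding half-lines. By monotonicity, the first part of the seminorm is at most $\eta/4+1/n<\eta$, with probability at least $1-n^{-4}$.

For the second part, let $\zeta(u)=\int_{z\le\tau}e^{iuz}d(\hat P_Z-P_Z)$. Lemma 2 gives $\mathbb P(|\zeta(u)|>\eta/2)\le2n^{-5}$. Since $|\zeta|\le2$,
$$\int|\zeta|^2d\Pi_m\le\eta^2/4+4\,\Pi_m(|\zeta|>\eta/2).$$
By Markov's inequality, the last term exceeds $\eta^2/2$ with probability at most $16n^{-5}/\eta^2\le n^{-4}$. A union bound over $m$ gives $\mathbb P(E^c)\le n^{-2}$.

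Let $(\mu_k)$ be rational laws converging weakly to $\mu$. Since $P_Z$ has no atom, $\|(\mu_k-\mu)\star P_\varepsilon\|_\tau\to0$. Since $\chi$ is bounded and continuous, $g_m(\mu_k)\to g_m$ in $\mathbb L^2$. On $E$, the $\mu_k$ eventually belong to $\mathcal C$. Moreover, every $\mu'\in\mathcal C$ satisfies the constraint in the definition of $\Omega$. Hence, on $E$,
$$\|g_m(\tilde\mu)-g_m\|^2\le\hat R(m)\le4\Omega(m).$$
The function $\hat R$ is nondecreasing, so Lemma 1 applies on $E$. On $E^c$, we use $\|\tilde g\|^2\le n$. This proves (3).

Finally, let $\chi\equiv1$ and $G=(\mu'-\mu)\star P_\varepsilon$, with $\|G\|_\tau\le2\eta$. The total variation of $G$ on $(\tau,\infty)$ is at most $2\mathbb P(Z>\tau)+2\eta$. Thus
$$\|g_m(\mu')-g_m\|^2=J(m)\int|G^*|^2d\Pi_m\le J(m)\big(4\eta+2\mathbb P(Z>\tau)\big)^2,$$
which gives (4). $\square$

### 5.4. An explicit harmonic majorant

Let $q(y)=(1-y^2)_+/2$. For $\operatorname{Re}p>0$, define
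$$\Gamma(p)=\frac1\pi\int_{-1}^1\frac{q(v)}{p-iv}dv,$$
$$z(p)=-\Gamma'(p)=\frac2\pi\int_0^1\frac{v^2\,dv}{p^2+v^2}=\frac2\pi\Big(1-p\arctan\frac1p\Big).$$
The real part of $\Gamma$ is the Poisson integral of $q$, so it lies in $[0,1/2]$. On the imaginary axis,
$$\Gamma(-iy)=q(y)+i\vartheta(y),\tag{8}$$
where $\vartheta$ is real. For $|y|<1$, we have $\vartheta(y)=\{y+(1-y^2)\operatorname{artanh}y\}/\pi$, and so $\vartheta'=d$. Also,
$$z(-iy)=\begin{cases}d(y)+iy,&|y|<1,\\ \frac2\pi\big(1-y\operatorname{artanh}(1/y)\big)<0,&|y|>1.\end{cases}\tag{9}$$

Let $\mathcal O'=\{x+iy:|y|<1,\ x<d(y)\}$ and $\mathcal O=\mathcal O'\setminus(-\infty,0]$.

**Lemma 3.** *There is a bounded continuous function $V$ on the closure of $\mathcal O'$ with the following properties. It is harmonic in $\mathcal O$, equal to $-1/2$ on $(-\infty,0]$, and equal to $y^2/2$ on the curve $x=d(y)$. It is nondecreasing in $x$, and $V(x+iy)<y^2/2$ on $\mathcal O'$.*

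*Proof.* On the quadrant $\{\operatorname{Re}p>0,\ \operatorname{Im}p<0\}$, we have $\operatorname{Im}z>0$. The function $z$ extends continuously to the closure of this quadrant in the Riemann sphere, with $z(\infty)=0$ and $z(-i)=\infty$.

As $p$ runs through $[0,\infty]$, $z$ decreases from $2/\pi$ to $0$. As $p$ goes from $-i\infty$ to $-i$, it decreases from $0$ to $-\infty$. As $p$ goes from $-i$ to $0$, it describes the curve $x=d(y)$, $0\le y<1$, by (9). So the boundary of the quadrant is mapped bijectively onto the boundary of $\mathcal O\cap\{y>0\}$.

The argument principle, applied to the bounded function $1/(z+i)$, shows that $z$ maps the quadrant conformally onto this domain. By reflection, $z$ maps the right half-plane conformally onto $\mathcal O$.

Define
$$V(z(p))=\operatorname{Re}\{\Gamma(p)+pz(p)\}-1/2.$$
The boundary values follow from (8) and (9). At the tip of the slit, we use that $\Gamma(p)$ and $pz(p)$ tend to $0$ as $p\to\infty$. The function $V$ is bounded, because $|\operatorname{Im}z|\le1$ and $z$ has only logarithmic singularities at $\pm i$.

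Finally, the derivative of $\Gamma+pz$ with respect to $z$ is $p$. Hence $\partial_xV=\operatorname{Re}p>0$ in $\mathcal O$. Following a horizontal line up to the curve $x=d(y)$ gives the last assertions. $\square$

### 5.5. Proof of Proposition 1

In the remaining proofs, $\ell=\log n$, $\xi=\xi_n$, and $\varphi$ is the standard normal density. The letter $c$ denotes positive constants that may change from line to line.

Only the first part of $\|\cdot\|_\tau$ is used here, so we may assume $\sigma=1$ and $\tau=0$. Let $\nu=\mu'-\mu$ satisfy the constraint in the definition of $\Omega$. The distribution function $H$ of $\nu\star P_\varepsilon$ is entire, and
$$|H(x+iv)|\le2(1+|v|)e^{v^2/2}\ \text{ on }\mathbb C,\qquad|H|\le2\eta\ \text{ on }(-\infty,0].$$

Put $A=\max(2+2\sqrt\ell,\,2\eta\sqrt n)$, so that $A=n^{o(1)}$. The function $\ell^{-1}\log(|H(\sqrt\ell\,w)|/A)$ is subharmonic and bounded above on $\mathcal O$. It is at most $V(w)$ at every finite boundary point. The Phragmén–Lindelöf principle gives
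$$|H(\sqrt\ell\,w)|\le Ae^{\ell V(w)},\qquad w\in\mathcal O'.\tag{10}$$

Choose $y<y'<y''<y_\theta$ and $\theta<\theta'<d(y'')$. By Lemma 3 and compactness, $V(x+iv)\le v^2/2-c$ for $x\le\theta'$ and $|v|\le y''$. Define
$$B(u)=\int e^{iu(x-\xi)}e^{-(x-\xi)^2/2}\nu(dx)=\sqrt{2\pi}\,e^{-u^2/2}H'(\xi+iu).$$
Apply (10) and Cauchy's estimate on the circle of radius $\ell^{-1/2}$ around $\xi+iu$. For large $n$, this gives $|B(u)|\le n^{-c}$ for all $|u|\le y'\sqrt\ell$. Also, $|B|\le2$ everywhere.

Write $\chi_0(x)=\chi_1(x)e^{-x^2/2}$, where $\chi_1$ is smooth with compact support. For $|u|\le y\sqrt\ell$,
$$|(\chi\nu)^*(u)|\le\frac1{2\pi}\int|\chi_1^*(v)|\,|B(u-v)|\,dv\le O(n^{-c})+\frac1\pi\int_{|v|>(y'-y)\sqrt\ell}|\chi_1^*(v)|\,dv.$$
The right side decreases faster than any power of $\ell$ and does not depend on $\nu$. Integrating its square over $|u|\le\pi m$ completes the proof. $\square$

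### 5.6. Proof of Theorem 3

**Upper bound.** On $\mathcal F_n$, we have $\|g\|^2\le L+1/\pi$ and $\|g-g_m\|^2\le L(\pi m)^{-2s}$. Take $m=\lfloor y\sqrt\ell/(\pi\sigma)\rfloor$ in (3), apply Proposition 1, and let $y\uparrow y_\theta$.

**Lower bound for finite $\theta$.** We take $\sigma=1$ and translate the time axis so that $C\le0$ almost surely. By (H4), we still have $\xi/\sqrt\ell\to\theta$.

Choose $y_1\in(y_\theta,1)$ in case (i), and $y_1=0$ in case (ii). In both cases $d(y_1)<\theta$. Fix $\delta\in(0,1)$ so small that $d(y_1)<\theta/\sqrt{1+\delta}$. Set
$$\lambda=\sqrt{(1+\delta)\ell},\qquad\omega=y_1\lambda,\qquad b_0(u)=\sqrt{2\pi}\,e^{-(u-\omega)^2/2},\qquad\Theta(u)=\lambda^2\vartheta(u/\lambda).$$
We shall build a perturbation that oscillates near $\xi$ at a frequency close to $\omega$, and whose convolution with $\varphi$ is negligible on $(-\infty,0]$.

*Step 1: a function almost supported on $(0,\infty)$.* For a small $r>0$, let $I=[\omega-r\lambda,\omega+r\lambda]$. Define $k_0$ by $k_0^*(u)=e^{iu\xi-i\Theta(u)}b_0(u)\mathbf 1_I(u)$, that is,
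$$k_0(x)=\frac1{\sqrt{2\pi}}\int_I\exp\{iu(\xi-x)-i\Theta(u)-(u-\omega)^2/2\}\,du.$$
The function $\vartheta$ is analytic near $y_1$, and $\operatorname{Im}\vartheta(y+it)=t\,d(y)+O(t^2)$. Since $\lim\xi/\lambda>d(y_1)$, we can choose $r<1-y_1$ and $t_0,c_1>0$ with the following property. For large $n$, at $u=\lambda(y+it)$ with $|y-y_1|\le r$ and $0\le t\le t_0$, the integrand has modulus at most
$$\exp\big\{t\lambda x-\lambda^2\big[c_1t+(y-y_1)^2/2\big]\big\}.$$

For $x\le0$, replace $I$ by the three other sides of this rectangle. The square bracket is bounded away from zero on them. Hence $|k_0(x)|=O(n^{-c})/(1+|x|)$ on $x\le0$. The function $k=k_0\mathbf 1_{(0,\infty)}$ therefore satisfies
$$\|k-k_0\|=O(n^{-c}),\qquad\|k\|=O(1).$$

*Step 2: a perturbation that cannot be seen before time $0$.* Let $F(u)=\exp\{\lambda^2\Gamma(-iu/\lambda)\}$. This is the boundary value of a bounded analytic function on the upper half-plane. By the Paley–Wiener theorem, $Fk^*$ is the transform of a function supported on $[0,\infty)$. By (8),
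$$F=|F|e^{i\Theta},\qquad|F(u)|=e^{(\lambda^2-u^2)_+/2}.$$

Define $h$ by $h^*=e^{i\Theta}(1-|F|^{-2})k^*$, and let $D=h\star\varphi$. Then $h^*$ is supported on $[-\lambda,\lambda]$, and
$$D^*=e^{-\lambda^2/2}\big(Fk^*-k^*/\bar F\big).$$
The first term does not contribute on the negative half-line, and $|F|\ge1$. Thus
$$\int_{-\infty}^0|D|^2\le e^{-\lambda^2}\|k\|^2=O(n^{-1-\delta}).\tag{11}$$
Put $b(u)=e^{-iu\xi}h^*(u)$. Since $|F|^{-2}\le n^{-c}$ on $I$, Step 1 gives
$$\|b-b_0\mathbf 1_I\|=O(n^{-c}).\tag{12}$$

*Step 3: localization.* To obtain densities, we need a perturbation with integrable tails. For $0<\gamma\le1/8$, define
$$(\mathcal Tb)(t)=\frac{e^{-\gamma t^2/(2(1-\gamma))}}{2\pi\sqrt{1-\gamma}}\int b(u)\exp\Big\{\frac{\gamma u^2/2-iut}{1-\gamma}\Big\}du.$$
Computing Gaussian integrals gives
$$(\mathcal Tb)\star\varphi(t)=e^{-\gamma t^2/2}D(\xi+t),\qquad(\mathcal Tb_0)(t)=A_0\,e^{-i\omega't-\gamma't^2/2},$$
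where
$$\omega'=\frac\omega{1-2\gamma},\qquad\gamma'=\frac{1+2\gamma}{1-2\gamma},\qquad A_0=\frac{e^{\gamma\omega^2/(2(1-2\gamma))}}{\sqrt{1-2\gamma}}\ge1.$$

Split $b-b_0$ as $(b-b_0\mathbf 1_I)-b_0\mathbf 1_{I^c}$. The first part is supported on $[-\lambda,\lambda]$, where $e^{\gamma u^2}\le n^{2\gamma}$, and it is controlled by (12). For the second part, $u^2\le2(u-\omega)^2+2\lambda^2$ gives, for every $j$,
$$\int_{I^c}(1+|u|)^jb_0(u)e^{\gamma u^2}du=O\big(\lambda^je^{-r^2\lambda^2/8+2\gamma\lambda^2}\big).$$
Neither $r$ nor the exponent in (12) depends on $\gamma$. So, for every small enough $\gamma$, the function $v=\operatorname{Re}(\mathcal Tb)/A_0$ satisfies
$$v(t)=e^{-\gamma't^2/2}\cos(\omega't)+e(t),\qquad|e^{(j)}(t)|\le C_jn^{-c}e^{-\gamma t^2/2}\quad(j\ge0),\tag{13}$$
$$|v\star\varphi(t)|\le e^{-\gamma t^2/2}|D(\xi+t)|.\tag{14}$$

*Step 4: two indistinguishable densities.* Let $p_\gamma$ be the $\mathcal N(0,1/\gamma)$ density, and let $f_\infty$ be the uniform density on $[|\xi|+\ell,|\xi|+\ell+1]$. Fix $w\in(0,1/4)$ such that $w|\chi_0p_\gamma|_s<\sqrt L$, and set
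$$f_\pm(x)=w\,p_\gamma(x-\xi)\pm\alpha\,v(x-\xi)+\Big(1-w\mp\alpha\int v\Big)f_\infty(x).$$
By (13), there is $\alpha_0>0$, independent of $n$, such that $\alpha|v|\le wp_\gamma/2$ for $0<\alpha\le\alpha_0$. For such $\alpha$, both $f_\pm$ are densities.

Let $Z^\circ=Z$ if $Z\le0$, and $Z^\circ=\infty$ otherwise. Since $C\le0$, the pair $(W,\Delta)$ is a function of $(Z^\circ,C)$. It is therefore enough to compare the two laws of $Z^\circ$.

Sending the component $f_\infty$ to $+\infty$ changes each of these laws by at most $\mathbb P(\varepsilon\le-\ell)=o(1/n)$ in total variation. The modified laws put mass at least $1/2$ at $\infty$. On $(-\infty,0]$, their densities are at least
$$(w/2)\,p_\gamma\star\varphi(x-\xi)\ge c\,e^{-\gamma(x-\xi)^2/2}.$$
By (14), the Cauchy–Schwarz inequality and (11), their chi-square divergence is at most a constant times
$$\int_{-\infty}^0|D|^2+\Big(\int_{-\infty}^0|D(x)|e^{-\gamma(x-\xi)^2/2}dx\Big)^2=O(n^{-1-\delta}).$$

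The total variation distance between the two $n$-samples thus tends to $0$. Moreover $\chi f_\infty=0$ for large $n$. For every estimator $\hat g$, the parallelogram law gives
$$\tfrac12\big(\|\hat g-\chi f_+\|^2+\|\hat g-\chi f_-\|^2\big)\ge\alpha^2\|\chi_0v\|^2.$$
Integrating against the minimum of the two sample laws yields
$$\max_\pm\mathbb E_\pm\|\hat g-\chi f_\pm\|^2\ge(1-o(1))\,\alpha^2\|\chi_0v\|^2.\tag{15}$$

*Step 5: conclusion.* In case (i), $\omega'\to\infty$. By (13), $\|\chi_0v\|$ has a positive limit, and $|\chi_0v|_s\sim\omega'^s\|\chi_0v\|$. Choose $\alpha$ by
$$\alpha|\chi_0v|_s=\sqrt L-w|\chi_0p_\gamma|_s.$$
Then $\alpha\to0$ and $f_\pm\in\mathcal F_n$. By (15),
$$\liminf_n\ell^s\mathcal R_n\ge\big(\sqrt L-w|\chi_0p_\gamma|_s\big)^2\Big(\frac{(1-2\gamma)^2}{y_1^2(1+\delta)}\Big)^s.$$
Let successively $w\to0$, $\gamma\to0$, $\delta\to0$ and $y_1\downarrow y_\theta$. This proves (i) for finite $\theta$.

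In case (ii), $\omega'=0$. Then $|\chi_0v|_s$ is bounded and $\|\chi_0v\|$ has a positive limit. A small constant $\alpha$ gives $f_\pm\in\mathcal F_n$, and (15) proves (ii).

**Lower bound for $\theta=-\infty$.** Use the same $f_\pm$, now with $v(t)=e^{-\gamma t^2/2}\sin(\omega't)$ and $\omega'=(1+\gamma)\sqrt\ell$. Then $\int v=0$, and
$$|v\star\varphi(t)|\le\exp\Big\{-\frac{\omega'^2+\gamma t^2}{2(1+\gamma)}\Big\}.$$
The chi-square divergence between the two laws of the uncensored variable $Z$ is therefore $O(n^{-1-\gamma})$. Hence (15) holds whatever the law of $C$. Step 5 then gives the constant $L$, on letting $w\to0$ and $\gamma\to0$.

**Nonnegative variables.** Return to the original time axis, and suppose that $\xi_n/\sqrt\ell\to\infty$. The densities $f_\pm$ give mass $O(e^{-\gamma\xi_n^2/2})=o(1/n)$ to the negative half-line. Transfer this mass to $f_\infty$. For large $n$, this leaves $\chi f_\pm$ unchanged, and it changes the laws of the samples by $o(1)$ in total variation. So (15) still holds. The upper bound is inherited by any subclass, and (iii) follows. $\square$

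## References

D. Batenkov, L. Demanet, and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35:015011, 2019.

R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83:1184–1186, 1988.

F. Comte, G. Mabon, and A. Samson. Spline regression for hazard rate estimation when data are censored and measured with error. *Statist. Neerl.*, 71:115–140, 2017.

F. Comte, Y. Rozenholc, and M.-L. Taupin. Penalized contrast estimator for adaptive density deconvolution. *Canad. J. Statist.*, 34:431–452, 2006.

[CSS] F. Comte, A. Samson, and J. J. Stirnemann. Censored data and measurement error. Preprint.

I. Dattner, A. Goldenshluger, and A. Juditsky. On deconvolution of distribution functions. *Ann. Statist.*, 39:2477–2501, 2011.

L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 19:297–331, 2019.

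D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667, 1991.

S. Efromovich. Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.*, 92:526–535, 1997.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272, 1991.

R. D. Gill. *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124, Amsterdam, 1980.

H. Khakurel. *Performance of density estimators in additive measurement error models based on right censored data*. Thesis, University of Texas at Arlington, 2022.

G. Mabon. Adaptive deconvolution on the non-negative real line. *Scand. J. Statist.*, 44:707–740, 2017.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, 23:1779–1801, 1995.

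N. Wiener. *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.

Y. Xiong, L.-P. Chen, and L. Fan. De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320, 2026.

W. Zhu. *Asymptotic normality of the deconvolution kernel density estimators based on independent as well as strong mixing right censored data*. Thesis, University of Texas at Arlington, 2020.
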